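# Learning a Distribution with a Budget of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are often spread over many machines, and every bit that leaves a machine has a cost. We ask how many bits, in total, it takes to learn a given discrete distribution. We determine the optimal error up to universal constants, for every distribution, every number of samples per machine and every average rate, once the number of machines exceeds a polynomial threshold. The lower bound allows arbitrary interaction. The matching protocol uses one round of feedback and does not know the distribution. For squared error with one sample per machine, we find the exact trade-off up to two bits per sample. The rate needed to come within a constant factor of the centralized error can be arbitrarily smaller than Shannon's entropy.

## 1 Introduction

Estimating a discrete distribution is among the most basic tasks in learning. When the samples sit on different devices, communication becomes the scarce resource. Information theory suggests compressing each sample with an entropy code, at a cost of about $H(p)$ bits. However, the learner wants the distribution and has no need to recover the samples. It may ignore some of them, ask more about others, and return to a device after hearing from the rest. This paper determines how much these options can save, distribution by distribution.

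### 1.1 The Problem of Learning with a Budget of Bits

Let $p$ be a distribution on $\mathcal Y=\{1,\dots,k\}$, with $k\ge2$ and smallest entry $p_{\min}>0$. Each of $m$ machines holds $s$ independent samples from $p$, and $X_i\in\mathcal Y^s$ denotes the data of machine $i$. At step $t$, a referee picks a machine $i_t$ and a set $S_t\subset\mathcal Y^s$, and receives the bit
$$\mathbf 1\{X_{i_t}\in S_t\}.$$
We call this a *query*. The queries and the decision to stop may depend on a random seed and on all earlier answers. After $T$ queries, the referee outputs an estimate $\hat p$.

**Problem 1.** *Given $p$, $s$ and a rate $b\ge1$, determine the smallest error achievable with $bm$ queries, and attain it without knowing $p$.*

This is the blackboard model with a constraint on total communication. Private randomness is covered, since the machines' coins can be included in the seed. Only the average message length is constrained, so one machine may speak at length while the others say almost nothing.

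### 1.2 Related Work

Estimation under a total budget was studied by Zhang et al. (2013), and for discrete distributions by Diakonikolas et al. (2017). The latter state that for $s=1$, reaching $\ell_1$ error $\varepsilon$ takes order $k\log k/\varepsilon^2$ bits in the worst case. Their bounds do not match for general $s$, and Acharya et al. (2022) note that the details of their proofs were not available. Testing under total budgets is treated by Diakonikolas et al. (2019) and Kazemi and Jog (2026).

More is known when every message has a fixed length $b$. Barnes et al. (2020) give worst-case rates for $s=1$. Acharya et al. (2021) and Yuan et al. (2024) give worst-case rates for larger $s$, up to logarithmic factors.

The closest work is that of Chen et al. (2021), continued by Chen and Özgür (2024). For $s=1$, fixed lengths and large $m$, they show that the squared error at $p$ is governed by $\|p\|_{1/2}/(m2^b)$. The rate needed to match the centralized error is thus of the order of the Rényi entropy $H_{1/2}(p)$. Chen et al. ask for the local complexity under other information constraints. To our knowledge, no such characterization was known for a total budget, even for $s=1$.

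Several of our tools have precedents. Fisher information and the van Trees inequality (Gill and Levit, 1995) were applied to blackboard protocols by Barnes et al. (2020). Barnes and Özgür (2021) bound Fisher information by mutual information for sub-Gaussian scores. Counts have Poisson tails, and this changes the answer. Pilot estimates are used to allocate communication by Chen et al. (2021), and to place thresholds by Kipnis and Duchi (2022). Hadar and Shayevitz (2019) transmit the location of an extreme observation to estimate a correlation. Finally, Algorithm 1 filters each sample with one query before identifying it with an entropy code, as Arnal et al. (2024) do for mode identification.

### 1.3 Performance Metrics

For $q\in[1,2]$, the risk of a protocol is
$$R_q(p)=\big(\mathbb E_p\|\hat p-p\|_q^q\big)^{2/q}.$$
The main cases are squared error ($q=2$) and total variation ($q=1$).

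A protocol can be perfect at a single distribution, so lower bounds are stated over the neighborhoods
$$\mathcal N_\eta(p)=\{p':|\ln(p'_y/p_y)|\le\eta\text{ for all }y\},\qquad \mathcal N(p)=\mathcal N_{\ln2}(p).$$
Our lower bounds assume only that $\mathbb E\,T\le bm$ on the neighborhood. Our protocols respect their budget on every run.

We write $v_y=p_y(1-p_y)$, $u_y=\min\{p_y,1-p_y\}$, and $\|x\|_a=(\sum_y|x_y|^a)^{1/a}$ for every $a>0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 1.4 Summary of Contributions

For $\lambda>0$, $L\ge0$ and $r\in(0,1]$, define
$$\kappa(\lambda,L)=\lambda+\frac{L}{\ln^2(e^2+L/\lambda)},\qquad \varphi(\lambda,r)=\min\big\{\lambda,\ r\,\kappa(\lambda,\ln(e/r))\big\}.$$
The quantity $\varphi(\lambda,r)$ measures the information that $r$ bits per machine can carry about a label whose expected count is $\lambda$. Sharing the rate between the labels gives
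$$\Gamma_q(p,s,b)=\min_{r\in(0,1]^k,\ \sum_y r_y\le b}\ \Bigg(\sum_y\Big(\frac{u_y^2}{\varphi(su_y,r_y)}\Big)^{q/2}\Bigg)^{2/q}.\tag{1}$$
We prove that the optimal risk is of order $\Gamma_q(p,s,b)/m$ as soon as $m\ge C(s/p_{\min})^5$. Table 1 lists some special cases.

| Setting | $m\times$ optimal risk |
|---|---|
| $s=1$, $q=2$ | $\lVert u\rVert_1+\big(\sum_y u_y\sqrt{\ln(1/u_y)}\big)^2/b$ |
| $s=1$, $q=1$ | $\lVert u\rVert_{1/2}+\big(\sum_y u_y^{2/3}\ln^{1/3}(1/u_y)\big)^3/b$ |
| large $s$, $q=2$ | $(\lVert u\rVert_1+\lVert u\rVert_{1/2}/b)/s$ |
| large $s$, $q=1$ | $(\lVert u\rVert_{1/2}+\lVert u\rVert_{1/3}/b)/s$ |
| worst $p$, $q=b=1$, $s\le k\ln k$ | $k\ln^2\big(e^2+(k\ln k)/s\big)/\ln k$ |
| worst $p$, $q=b=1$, $s\ge k\ln k$ | $k^2/s$ |

*Table 1. Optimal risks up to universal constants (Corollaries 4 and 5).*

Our contributions are the following.

1. The trade-off between rate and squared error for $s=1$, exact up to two bits per sample (Theorem 1).
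2. A lower bound of order $\Gamma_q/m$ for all interactive protocols (Theorem 2).
3. A deterministic protocol that attains this bound without knowing $p$ (Theorem 3).
4. The worst-case number of bits needed to learn in total variation, for every $k$ and $s$, at high accuracy (Corollary 5).

## 2 The Information in a Transcript

All our lower bounds rest on two lemmas. Fix $p$, and for $\theta\in\mathbb R^k$ let $p^\theta_y\propto p_ye^{\theta_y}$. Then $\partial_{\theta_y}p^\theta_y=v_y^\theta:=p^\theta_y(1-p^\theta_y)$.

Let $\tau$ be the transcript, including the seed. Let $A_i\subset\mathcal Y^s$ be the set of inputs consistent with the answers of machine $i$, and let $N_{iy}$ count the occurrences of $y$ in $X_i$. Define
$$\mu_{iy}=\mathbb E_\theta[N_{iy}\mid\tau],\qquad J_y(\theta)=\mathbb E_\theta\big(\partial_{\theta_y}\ln P_\theta(\tau)\big)^2.$$

**Lemma 1.** *For every protocol and every $\theta$,*
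$$J_y(\theta)=\sum_i\mathbb E_\theta(\mu_{iy}-sp_y^\theta)^2\le msv_y^\theta,\qquad \sum_i\mathbb E_\theta\log_2\frac1{P_\theta(A_i)}\le\mathbb E_\theta T.$$

Now draw the coordinates of $\theta$ independently with density $\frac2\eta\cos^2(\pi t/\eta)$ on $[-\eta/2,\eta/2]$. Then $p^\theta\in\mathcal N_\eta(p)$. A bar denotes an average over this prior.

**Lemma 2.** *Let $K_y=\bar J_y+4\pi^2/\eta^2$ and $\xi_y=\hat p_y-p_y^\theta$. Then*
$$\mathbb E\,\xi_y^2\ge\frac{e^{-4\eta}v_y^2}{K_y},\qquad \mathbb E|\xi_y|^q\ge\frac12\Big(\frac{e^{-4\eta}v_y^2}{4K_y}\Big)^{q/2}.$$

### 2.1 Proofs

*Proof of Lemma 1.* Fix the seed and delete every query whose answer is already determined. The protocol is then a finite binary tree. The inputs reaching a node form a product set, so the $X_i$ remain independent given the node. In particular $P_\theta(\tau)=\prod_iP_\theta(A_i)$. The second claim follows, because the entropy of the leaf is at most its expected depth (Shannon, 1948).

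The score of $X_i$ is $N_{iy}-sp^\theta_y$, so the score of $\tau$ is $\sum_i(\mu_{iy}-sp_y^\theta)$. Its $i$th term is the final value of the martingale
$$\mathbb E_\theta[N_{iy}-sp^\theta_y\mid\text{first }t\text{ answers}].$$
At each step, only the martingale of the queried machine moves. These martingales are therefore orthogonal, which gives the formula for $J_y$. The bound $msv_y^\theta$ is Jensen's inequality. Finally, average over the seed. ∎

*Proof of Lemma 2.* We may assume that $\hat p\in[0,1]^k$. Let $f$ be the prior density, which vanishes on the boundary of its support. For a Lipschitz function $\psi$, integration by parts in $\theta_y$ and the Cauchy–Schwarz inequality give
$$\mathbb E[\psi'(\xi_y)v_y^\theta]=\mathbb E\big[\psi(\xi_y)\,\partial_{\theta_y}\ln(f(\theta)P_\theta(\tau))\big]\le\sqrt{K_y\,\mathbb E\psi(\xi_y)^2}.$$
Here we used that each coordinate of the prior has Fisher information $4\pi^2/\eta^2$, and that the score of $\tau$ is centered given $\theta$.

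We have $v_y^\theta\ge e^{-2\eta}v_y$. Taking $\psi(x)=x$ proves the first claim. Taking for $\psi$ the projection onto $[-h,h]$ gives
$$e^{-2\eta}v_y\,\mathbb P(|\xi_y|<h)\le h\sqrt{K_y}.$$
The choice $h=e^{-2\eta}v_y/(2\sqrt{K_y})$ proves the second. ∎

## 3 One Sample per Machine

Let $s=1$. If label $y$ is monitored on a fraction $w_y$ of the machines, its empirical frequency has variance $v_y/(mw_y)$. Reporting its occurrences with an entropy code costs about $w_yp_y\log_2(1/p_y)$ bits per machine. This leads to the quantity
$$V(p,b)=\min\Big\{\sum_y\frac{v_y}{w_y}\ :\ w\in(0,1]^k,\ \sum_yw_yp_y\log_2\frac1{p_y}\le b\Big\}.$$

**Algorithm 1 (Filtered Entropy Coding).** The parameters are $b$ and a budget $b'm$.

1. Identify the samples of $\lceil\sqrt m\rceil$ machines by binary search. Let $\tilde p$ be their empirical distribution, and let $M=m-\lceil\sqrt m\rceil$.
2. Compute a minimizer $\tilde w$ for $V(\tilde p,b)$. Monitor label $y$ on the first $M_y=\lceil\tilde w_yM\rceil$ remaining machines.
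3. Ask each remaining machine whether its sample $y$ is monitored there. If so, read its Shannon codeword, of length $\lceil\log_2(1/\tilde p_y)\rceil$.
4. Let $\hat p_y$ be the frequency of $y$ on its $M_y$ machines.

If $\tilde p$ has a zero entry or the budget runs out, output the uniform distribution.

No interactive strategy can save more than two bits per sample over this protocol.

**Theorem 1 (Rate and squared error).** *Let $s=1$ and $b>0$. Every sequence of protocols with $\mathbb E\,T\le bm$ on a fixed neighborhood of $p$ satisfies*
$$\lim_{\eta\to0}\liminf_{m\to\infty}\ m\sup_{\mathcal N_\eta(p)}R_2\ \ge\ V(p,b).$$
*For any $b'>b+2$ and every $p$, Algorithm 1 satisfies*
$$\lim_{\eta\to0}\limsup_{m\to\infty}\ m\sup_{\mathcal N_\eta(p)}R_2\ \le\ V(p,b).$$

To interpret the theorem, let $V_0=\sum_yv_y$ be the centralized constant, and set
$$S(p)=\sum_yp_y\sqrt{(1-p_y)\log_2(1/p_y)}.$$
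Then
$$\max\{V_0,\ S(p)^2/b\}\le V(p,b)\le V_0+S(p)^2/b.$$
The left inequality follows from $w_y\le1$ and Cauchy–Schwarz. For the right one, take $w_y=\min\{1,\ b\sqrt{(1-p_y)/\log_2(1/p_y)}/S(p)\}$.

We have $V(p,b)=V_0$ exactly when $b\ge H(p)$, so Shannon's entropy is the rate needed for full efficiency. *Efficiency up to a constant factor needs only a rate of order $1+S(p)^2/V_0$.*

The difference can be large. Spread a mass $1/\sqrt{\log_2k}$ evenly over $k-2$ labels, and split the rest evenly between the other two. Then $H_{1/2}(p)\asymp\log k$ and $H(p)\asymp\sqrt{\log k}$, while $S(p)^2/V_0\asymp1$.

### 3.1 Proofs

Let $\gamma\ge1$ bound the ratio of each of $p_y$, $v_y$ and $p_y\log_2(1/p_y)$ between any two points of $\mathcal N_{2\eta}(p)$. We can take $\gamma\to1$ as $\eta\to0$.

*Lower bound.* Fix $\theta$ and drop it from the notation. Here $\mu_{iy}=p_y\mathbf 1\{y\in A_i\}/p(A_i)$. Since $\mathbb E\mu_{iy}^2=\mathbb E[\mathbf 1\{X_i=y\}\mu_{iy}]$,
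$$\mathbb E(\mu_{iy}-p_y)^2=p_y\,\mathbb E\Big[\mathbf 1\{X_i=y\}\Big(\frac1{p(A_i)}-1\Big)\Big].\tag{2}$$
When $X_i=y$, we have $1\le1/p(A_i)\le1/p_y$. The function $(x-1)/\log_2x$ is increasing, so
$$J_y\le\frac{1-p_y}{\log_2(1/p_y)}\sum_i\mathbb E\Big[\mathbf 1\{X_i=y\}\log_2\frac1{p(A_i)}\Big].$$

Set $w_y(\theta)=J_y(\theta)/(mv_y^\theta)\in[0,1]$. Rearranging, summing over $y$ and applying Lemma 1 gives
$$\sum_yw_y(\theta)\,p_y^\theta\log_2(1/p^\theta_y)\le b.$$
Hence $\bar w/\gamma$ satisfies the budget constraint of $V(p,b)$, and $\bar J_y\le\gamma mv_y\bar w_y$. By Lemma 2,
$$m\sup_{\mathcal N_\eta(p)}R_2\ge e^{-4\eta}\sum_y\frac{v_y}{\gamma\bar w_y+4\pi^2/(\eta^2mv_y)}.$$
Along any subsequence on which $\bar w$ converges, the limit of the right side is at least $e^{-4\eta}\gamma^{-2}V(p,b)$. Compactness and $\eta\to0$ give the claim.

*Upper bound.* Take $\eta$ small enough that $2+\gamma b<b'$, and let the true distribution be $p'\in\mathcal N_\eta(p)$. By Hoeffding's inequality, $\tilde p\in\mathcal N_{2\eta}(p)$ except with probability $o(1/m)$, uniformly in $p'$. Condition on such a pilot.

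If $w$ is optimal for $p$, then $w/\gamma$ is feasible for $\tilde p$. Thus $V(\tilde p,b)\le\gamma^2V(p,b)$. Ignoring the budget, the risk is
$$\sum_y\frac{p'_y(1-p'_y)}{M_y}\le\frac{\gamma^3V(p,b)}M.$$

The expected cost of step 3 is at most $M(2+\gamma b)+O(1)$. It is a sum of independent terms, bounded uniformly in $m$, and the pilot costs $o(m)$. The budget therefore runs out with probability $o(1/m)$. Since the loss is bounded, the two failure events are negligible. Letting $\eta\to0$ ends the proof. ∎

## 4 The Price of Information

With several samples, a machine can choose which features of its histogram to report. The next theorem limits what any such choice can achieve.

**Theorem 2 (Lower bound).** *Let $q\in[1,2]$, $s\ge1$, $b\ge1$ and $m\ge p_{\min}^{-2}$. Every protocol with $\mathbb E\,T\le bm$ on $\mathcal N(p)$ satisfies*
$$\sup_{\mathcal N(p)}R_q\gtrsim\frac{\Gamma_q(p,s,b)}m.$$

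The proof charges each label for the displacement of its posterior mean count. The charge is the Poisson divergence
$$d(x\|\lambda)=x\ln(x/\lambda)-x+\lambda,$$
while the information gained is $(x-\lambda)^2$. Large displacements give the most information per unit of charge, but they are rare. The function $\varphi$ balances these two effects.

### 4.1 Proofs

We use the following elementary properties, proved in Appendix A.1.

**Lemma 3.** *The functions $\kappa$ and $\varphi$ are nondecreasing in each argument. Multiplying either argument by $a\ge1$, within the domain, multiplies them by at most $a$. Moreover, $r\lambda\le\varphi(\lambda,r)\le\lambda$.*

Take $\eta=\ln2$. At most one label has $p_y>1/2$. For that label, replace $N_{iy}$ by $s-N_{iy}$ and $\mu_{iy}$ by $s-\mu_{iy}$. This does not change the variance of $\mu_{iy}$. Each $N_{iy}$ is now binomial with mean $\lambda_y^\theta\le2su_y$. Define
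$$D_y(\theta)=\sum_i\mathbb E_\theta\,d(\mu_{iy}\|\lambda_y^\theta).$$

**Lemma 4.** *We have $\sum_yD_y(\theta)\le2bm$.*

*Proof.* Let $Q$ be the law of $X_i$ given $\tau$, and let $\nu$ be the average of its $s$ marginals. Relative entropy to a product measure is superadditive, and it is convex. Hence
$$\ln\frac1{P_\theta(A_i)}=\mathrm{KL}\big(Q\,\|\,(p^\theta)^{\otimes s}\big)\ge s\,\mathrm{KL}(\nu\|p^\theta)=\sum_yd(s\nu_y\|sp_y^\theta).$$
By data processing, the term $d(s-s\nu_y\|s-sp_y^\theta)$ of a complemented label is also at most $s\,\mathrm{KL}(\nu\|p^\theta)$. Lemma 1 now gives $\sum_yD_y\le2(\ln2)\,bm$. ∎

The next lemma is the main inequality.

**Lemma 5.** *Let $N$ be binomial with mean $\lambda>0$, and let $\mu$ be any conditional expectation of $N$. For every $L\ge1$,*
$$\mathbb E(\mu-\lambda)^2\le32\,\kappa(\lambda,L)\big(\mathbb E\,d(\mu\|\lambda)+2e^{-L}\big).$$

*Proof.* Write $d=d(\mu\|\lambda)$. We first show that
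$$(\mu-\lambda)^2\le16\,d\,\kappa(\lambda,d).\tag{3}$$

Suppose that $\mu\le e^2\lambda$. The second derivative of $d(\cdot\|\lambda)$ at $x$ is $1/x$, so $(\mu-\lambda)^2\le2e^2\lambda d\le16\lambda d$.

Otherwise, let $z=\mu/\lambda>e^2$. Then $d\ge(\mu/2)\ln z$ and $e^2+d/\lambda\le z+z\ln z\le z^2$. Hence $\mu\le4d/\ln(e^2+d/\lambda)$, and (3) follows.

By Lemma 3,
$$d\,\kappa(\lambda,d)\le\kappa(\lambda,L)\max\{d,\ d^2/L\}\le\kappa(\lambda,L)\big(2d+(d-L)_+^2\big).$$
The map $x\mapsto(d(x\|\lambda)-L)_+^2$ is convex. Chernoff's bound on both tails gives $\mathbb P(d(N\|\lambda)\ge t)\le2e^{-t}$. By Jensen's inequality,
$$\mathbb E(d-L)_+^2\le\mathbb E\big(d(N\|\lambda)-L\big)_+^2\le4e^{-L}.$$
Combining these bounds with (3) proves the lemma. ∎

*Proof of Theorem 2.* Set $r_y=\min\{1,\ \bar D_y/m+u_y\}$. By Lemma 4, $\sum_yr_y\le2b+1\le3b$, so $r/3$ is feasible in (1).

If $r_y<1$, apply Lemma 5 with $L=\ln(e/r_y)$ to each machine, and average over the prior. Using Lemma 3 and $\lambda_y^\theta\le2su_y$, we get
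$$\bar J_y\le64\,\kappa(su_y,L)\,(\bar D_y+2mr_y/e)\le112\,m\,r_y\,\kappa(su_y,L).$$
Lemma 1 also gives $\bar J_y\le2msu_y$, and $\varphi(su_y,1)=su_y$. In all cases, therefore,
$$\bar J_y\le112\,m\,\varphi(su_y,r_y).$$

Moreover, $m\varphi(su_y,r_y)\ge mu_y^2\ge1$. Thus $K_y\lesssim m\varphi(su_y,r_y/3)$. Since $v_y\ge u_y/2$, Lemma 2 yields
$$\sum_y\mathbb E|\xi_y|^q\gtrsim\sum_y\Big(\frac{u_y^2}{m\varphi(su_y,r_y/3)}\Big)^{q/2}\ge\Big(\frac{\Gamma_q(p,s,b)}m\Big)^{q/2}.$$
The prior is supported in $\mathcal N(p)$, which ends the proof. ∎

## 5 Reporting Large Counts

The lower bound suggests treating labels in two ways. For a frequent label, we ask whether its count exceeds its mean. For a rare label, the machine stays silent unless the count is unusually large. It then raises an *alarm* by sending a codeword for that label.

Given $u\le1/2$ and a rate $r\in[u,1]$, write
$$\lambda=su,\qquad L=\ln(e/r),\qquad \ell=\ln(e^2+L/\lambda),$$
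and let $N\sim\mathrm{Bin}(s,u)$. We choose a threshold $n$ and a fraction $w$ of the machines as follows.

- **Direct mode**, if $L/\ell^2<4\lambda$. Take $n=\lfloor\lambda\rfloor+1$ and $w=r$.
- **Alarm mode**, otherwise. Take $n=\lceil L/(4\ell)\rceil$ and $w=\min\{1,\ r/(L\,\mathbb P(N\ge n))\}$.

**Algorithm 2 (Coded Alarms).** The parameters are $q$ and $b$.

1. Identify one sample on each of $\lfloor m/(2\lceil\log_2k\rceil)\rfloor$ machines. Let $\tilde p$ be the empirical distribution and $\tilde u_y=\min\{\tilde p_y,1-\tilde p_y\}$. If $\tilde p_y>1/2$, replace $N_{iy}$ by $s-N_{iy}$ in what follows.
2. Compute a minimizer $r^*$ for $\Gamma_q(\tilde p,s,b)$, and set $r_y=\max\{r_y^*,\tilde u_y\}$. From $(\tilde u_y,r_y)$, obtain $L_y$, the mode, $n_y$ and $w_y$.
3. Take $M=\lfloor m/64\rfloor$ fresh machines. Monitor $y$ on the first $M_y=\lceil w_yM\rceil$ of them.
4. For each direct label, query $\mathbf 1\{N_{iy}\ge n_y\}$ wherever it is monitored.
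5. Put each alarm label in its own group, and merge two groups whenever their rates $r_y$ sum to at most one. In each final group, use a prefix code with lengths $\lceil\log_2(1/r_y)\rceil$, which exists by Kraft's inequality.
6. For each group, each of the $M$ machines lists its monitored labels with $N_{iy}\ge n_y$. It sends a $1$ before each codeword and ends the list with a $0$.
7. Estimate each $p_y$ from the frequency of the event $N_{iy}\ge n_y$, as described below.

If $\tilde p$ has a zero entry, or if steps 4–6 would need more than $bm/2$ queries, output the uniform distribution. Each transmitted bit is one query, and the pilot costs at most $m/2$. Hence $T\le bm$ on every run.

For step 7, let $\sigma(t)=1/(1+e^{-t})$, and define
$$g_y(t)=\mathbb P\big(\mathrm{Bin}(s,\sigma(t))\ge n_y\big),\qquad \tilde t_y=\sigma^{-1}(\tilde u_y),\qquad \mathcal I_y=\Big[\tilde t_y-\frac1{2s},\ \tilde t_y+\frac1{2s}\Big].$$
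Project the observed frequency onto $g_y(\mathcal I_y)$, and apply $g_y^{-1}$ to obtain $\hat t_y$. Output $\hat p_y=\sigma(\hat t_y)$, or $1-\sigma(\hat t_y)$ if the count was complemented.

**Theorem 3 (Coded alarms performance).** *There is a universal constant $C$ such that, for all $q\in[1,2]$, $s\ge1$ and $b\ge1$, Algorithm 2 satisfies*
$$R_q(p)\lesssim\frac{\Gamma_q(p,s,b)}m$$
*at every $p$ with $m\ge C(s/p_{\min})^5$.*

By Lemma 3, $\Gamma_q$ varies by at most a constant factor on $\mathcal N(p)$. Theorems 2 and 3 therefore determine the local minimax risk for large $m$, up to universal constants.

### 5.1 Design of the Thresholds

The usefulness of a threshold is measured by
$$I(n)=\frac{\mathrm{Cov}(\mathbf 1\{N\ge n\},N)^2}{\mathbb P(N\ge n)}=\mathbb P(N\ge n)\,\big(\mathbb E[N\mid N\ge n]-\lambda\big)^2.$$
An alarm at level $n\ge2\lambda$ carries information of order at least $n^2$ and costs about $L$ bits. We therefore raise the threshold as far as possible while keeping enough alarms to use the rate $r$. The following lemma, proved in Appendix A.2, shows that this matches the lower bound.

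**Lemma 6.** *In both modes, $1\le n\le s$ and $wI(n)\ge\varphi(\lambda,r)/280$.*

### 5.2 Proofs

We control the pilot, the estimation error and the cost in turn. Here $c>0$ denotes a universal constant, and $C$ is taken large enough.

*The pilot.* Let $\mathcal G$ be the event that $|\tilde p_y-p_y|\le p_{\min}/(8s)$ for all $y$. Since $\lceil\log_2k\rceil\le k\le1/p_{\min}$, Hoeffding's inequality gives
$$\mathbb P(\mathcal G^c)\le2k\exp(-cmp_{\min}^3/s^2).$$
On $\mathcal G$, the ratios $\tilde p_y/p_y$ and $(1-\tilde p_y)/(1-p_y)$ lie between $e^{-1/(4s)}$ and $e^{1/(4s)}$. Thus $N_{iy}\sim\mathrm{Bin}(s,\sigma(t_y))$ for some $t_y\in\mathcal I_y$. By Lemma 3, we also have $\Gamma_q(\tilde p,s,b)\lesssim\Gamma_q(p,s,b)$. We now condition on a pilot in $\mathcal G$.

*The estimation error.* Let $P_t$ be the law $\mathrm{Bin}(s,\sigma(t))$. We have $|\partial_t\ln P_t(j)|\le s$, so on $\mathcal I_y$ each $P_t(j)$ is within a factor $\sqrt e$ of its value at $\tilde t_y$. Moreover,
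$$g_y'(t)=\mathrm{Cov}_t(\mathbf 1\{N\ge n_y\},N)=\sum_{j\ge n_y>j'}(j-j')P_t(j)P_t(j').$$
Consequently, for $t\in\mathcal I_y$,
$$g_y(t)\le\sqrt e\,g_y(\tilde t_y),\qquad g_y'(t)\ge g_y'(\tilde t_y)/e,\qquad \sigma'(t)\le\sqrt e\,\tilde u_y.\tag{4}$$

Ignore the budget for the moment. The observed frequency has mean $g_y(t_y)$ and variance at most $g_y(t_y)/M_y$, and projection can only reduce its error. By (4) and Lemma 6,
$$\mathbb E(\hat p_y-p_y)^2\le\frac{e^{7/2}\,\tilde u_y^2\,g_y(\tilde t_y)}{M_y\,g_y'(\tilde t_y)^2}\lesssim\frac{\tilde u_y^2}{m\,\varphi(s\tilde u_y,r_y)}.$$
Since $q\le2$ and $r_y\ge r_y^*$, Jensen's inequality gives
$$\mathbb E\|\hat p-p\|_q^q\lesssim\big(\Gamma_q(p,s,b)/m\big)^{q/2}.\tag{5}$$

*The cost.* We have $\sum_yr_y\le2b$. All groups but one have total rate above $1/2$, so there are at most $4b+1\le5b$ groups.

A direct label costs at most $Mr_y+1$ queries. An alarm costs at most $2+\log_2(1/r_y)\le2L_y$ queries. By (4), the expected number of alarms for $y$ is
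$$M_y\,g_y(t_y)\le2(Mr_y/L_y+1).$$
On $\mathcal G$, we have $L_y\le1/\tilde u_y\le2/p_{\min}$. The expected cost of steps 4–6 is therefore at most
$$5bM+4\sum_y(Mr_y+L_y)\le13bM+8p_{\min}^{-2}\le bm/4.$$
The costs of the $M$ machines are independent, and each is at most $3\sum_yL_y\le6p_{\min}^{-2}$. By Hoeffding's inequality, their total exceeds $bm/2$ with probability at most $\exp(-cmp_{\min}^4)$.

*The failure events.* Let $z=s/p_{\min}$, so that $k\le z\le m^{1/5}$. The loss $\|\hat p-p\|_q^q$ is at most $k$. The two failure events thus add at most
$$3z^2\exp(-cm/z^4)\le3z^2\exp(-cm^{1/5})\le\frac1{zm}$$
to its expectation. Since $\varphi(\lambda,r)\le\lambda$, we have $\Gamma_q\ge1/z$. Hence $1/(zm)\le(\Gamma_q/m)^{q/2}$, and (5) proves the theorem. ∎

## 6 Explicit Rates

The minimum in (1) has a closed form at both ends of the range of $s$. Operations on vectors are taken coordinatewise.

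**Corollary 4 (Pointwise rates).** *Let $a=2q/(q+2)$. For $s=1$,*
$$\Gamma_q(p,1,b)\asymp\|\sqrt u\|_q^2+\frac1b\big\|u\sqrt{\ln(1/u)}\big\|_a^2.$$
*For $s\ge\ln(e/p_{\min})/p_{\min}$,*
$$\Gamma_q(p,s,b)\asymp\frac1s\Big(\|\sqrt u\|_q^2+\frac1b\|\sqrt u\|_a^2\Big).$$

Consider Zipf's law $p_y\propto1/y$ with $s=q=b=1$. Both terms are then of order $k/\ln k$. *One bit per sample on average matches the centralized total variation error up to a constant*, although the entropy is of order $\log k$.

**Corollary 5 (Worst case).** *For a universal constant $C$ and $m\ge C(ks)^5$, the minimax value of $R_1$ over all distributions on $\mathcal Y$ is of order*
$$\frac1{m\,\varphi(s/k,\ \min\{1,b/k\})}.$$
*Suppose instead that the number of machines is unlimited, and let $\varepsilon\le c(ks)^{-3}$ for a small universal constant $c$. The smallest budget that ensures $\mathbb E\|\hat p-p\|_1\le\varepsilon$ for all $p$ is of order*
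$$\frac k{\varepsilon^2}\cdot\frac{\ln^2\big(e^2+(k\ln k)/s\big)}{\ln k}\quad\text{if }s\le k\ln k,\qquad\qquad\frac{k^2}{s\varepsilon^2}\quad\text{if }s\ge k\ln k.$$

For $s=1$, this recovers the bound stated by Diakonikolas et al. (2017), in our range of $\varepsilon$. For $s=k$, sending whole histograms costs order $k/\varepsilon^2$ bits. Reporting only large counts saves a factor of order $\ln k/(\ln\ln k)^2$, and no protocol saves more.

### 6.1 Proofs

*Proof of Corollary 4.* Raising each $r_y$ to at least $u_y$ at most doubles the total rate. By Lemma 3, we may therefore work with $r_y\in[u_y,1]$ at the price of constants.

Let $s=1$ and $r\in[u,1]$. Then $L\le\ln(e/u)$ and $\ell\asymp\ln(1/u)$. Hence $\kappa(u,L)\lesssim1/\ln(1/u)$, and the reverse bound holds when $r\le\sqrt u$. For $r>\sqrt u$, monotonicity gives $\varphi(u,r)\ge\varphi(u,\sqrt u)\gtrsim u$. Therefore
$$\varphi(u,r)\asymp\min\{u,\ r/\ln(1/u)\}.$$
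In the second case of the corollary, $L\le su$, so $\varphi(su,r)\asymp rsu$.

In both cases, $u_y^2/\varphi\asymp\alpha_y^2+\beta_y^2/r_y$ with $\beta_y\le\alpha_y$. In the first case $\alpha=\sqrt u$ and $\beta=u\sqrt{\ln(1/u)}$. In the second, $\alpha=\beta=\sqrt{u/s}$. By Hölder's inequality,
$$\min_{r>0,\ \sum_y r_y\le b}\Big(\sum_y\beta_y^q\,r_y^{-q/2}\Big)^{2/q}=\frac{\|\beta\|_a^2}b.$$
Capping a rate at $1$ produces a term $\beta_y^2\le\alpha_y^2$, so the cap changes only constants. ∎

*Proof of Corollary 5.* Let $r_0=\min\{1,b/k\}$ and $\varphi_0=\varphi(s/k,r_0)$. Applying Lemma 3 separately for $u\ge1/k$ and $u<1/k$ gives
$$\frac u{\sqrt{\varphi(su,r_0)}}\le\frac{u+1/k}{\sqrt{\varphi_0}}.$$
Hence $\Gamma_1(p,s,b)\le4/\varphi_0$ for every $p$. To remove the dependence on $p_{\min}$ in Theorem 3, use the seed to replace each sample by a uniform label with probability $1/2$. The resulting distribution has entries at least $1/(2k)$, and undoing the mixture doubles the error.

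For the lower bound, take $p$ uniform. Every feasible allocation gives rate at most $2r_0$ to at least half of the labels. Thus $\Gamma_1\gtrsim1/\varphi_0$, and Theorem 2 applies.

With unlimited machines, a budget of $T$ queries reaches at most $T$ of them, so we may take $m=T$ and $b=1$. Lemma 3 gives $\kappa(s/k,\ln(ek))\le s\,\kappa(1/k,\ln(ek))\lesssim s$. It follows that
$$\varphi_0\asymp\kappa(s/k,\ln(ek))/k.$$
The required budget is then of order $1/(\varepsilon^2\varphi_0)$, which exceeds $C(ks)^5$ by the assumption on $\varepsilon$. Up to constants, the second term of $\kappa$ dominates when $s\le k\ln k$, and the first dominates otherwise. ∎

### Aside on the Need for Feedback

Both algorithms use one round of feedback, to share the pilot estimate. This round cannot be removed.

**Proposition 7.** *Let $s=1$, let $p$ be Zipf's law, and let $m\ge p_{\min}^{-2}$. Suppose that each machine's decision tree depends only on the seed, and that $\mathbb E\,T\le m$ under every relabeling of $p$. Then some relabeling $p'$ satisfies $\sup_{\mathcal N(p')}R_1\gtrsim k/m$. This exceeds the optimal risk by a factor of order $\ln k$.*

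*Proof.* The expected cost is linear in the distribution, so it is at most $m$ under the uniform distribution. Let $a_{iy}$ be the size of the leaf of machine $i$ that contains $y$. Lemma 1 gives
$$\frac1k\sum_{i,y}\mathbb E\log_2(k/a_{iy})\le m.$$
Since $x\le1+(k/\log_2k)\log_2x$ on $[1,k]$, at least half of the labels satisfy $\sum_i\mathbb E[1/a_{iy}]\le4m/\log_2k$.

Assign the $\lceil k/2\rceil$ smallest masses of $p$ to such labels. These masses lie in $[p_{\min},2p_{\min}]$. By (2), these labels have $J_y\lesssim mp_{\min}/\ln k$ throughout $\mathcal N(p')$. This bound is itself $\gtrsim1$, so Lemma 2 gives
$$\sup_{\mathcal N(p')}R_1\gtrsim\frac{k^2p_{\min}\ln k}m\asymp\frac km.\qquad∎$$

## Conclusion

Under a total budget of bits, learning a discrete distribution reduces to sharing a rate between its labels. The optimal local risk is of order $\Gamma_q(p,s,b)/m$. Thresholded counts and a prefix code attain it after one round of feedback, and further interaction gains at most a constant factor. Our characterization requires $m$ to exceed a polynomial in $s/p_{\min}$. With fewer machines, the cost of locating the distribution need not be negligible, and we leave that regime open.

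## Appendix

### A.1 Proof of Lemma 3

The function $\kappa$ is clearly nondecreasing in $\lambda$. It is nondecreasing in $L$ because $x/\ln^2(e^2+x)$ is increasing, which follows from $\ln(e^2+x)\ge2$. It is also homogeneous of degree one. Hence, for $a\ge1$, both $\kappa(a\lambda,L)$ and $\kappa(\lambda,aL)$ are at most $\kappa(a\lambda,aL)=a\kappa(\lambda,L)$. The claims about $\varphi$ as a function of $\lambda$ follow.

Next,
$$r\,\kappa(\lambda,\ln(e/r))=\kappa\big(r\lambda,\ r\ln(e/r)\big),$$
and both arguments on the right are nondecreasing for $r\in(0,1]$. So $\varphi$ is nondecreasing in $r$. The ratio $\varphi(\lambda,r)/r$ is a minimum of two nonincreasing functions of $r$, which gives the scaling bound. Finally, $\kappa\ge\lambda$ gives $\varphi\ge r\lambda$. ∎

### A.2 Proof of Lemma 6

*Direct mode.* We have $n\le s$ because $\lambda\le s/2$. Let $Z=N-\lambda$ and $v=\mathbb EZ^2\ge\lambda/2$. Then $\mathrm{Cov}(\mathbf 1\{N\ge n\},N)=\mathbb E|Z|/2$ and $\mathbb EZ^4\le v+3v^2$.

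If $\lambda\ge1/2$, then $v\ge1/4$, and Hölder's inequality gives
$$(\mathbb E|Z|)^2\ge\frac{v^3}{v+3v^2}\ge\frac v7.$$
Thus $I(n)\ge\lambda/56$.

If $\lambda<1/2$, then $n=1$ and $\mathbb P(N\ge1)\le\lambda$. The covariance equals $\lambda\,\mathbb P(N=0)\ge\lambda/2$, so $I(n)\ge\lambda/4$.

In this mode $\varphi(\lambda,r)\le5r\lambda$ and $w=r$, which proves the claim.

*Alarm mode.* Since $\ell\ge2$, we have $n\ge L/(4\ell)\ge L/(2\ell^2)\ge2\lambda$.

We next check that $n\le s$. This is clear if $n=1$. If $n\ge2$, then $L>4\ell$ and $n\le L/(2\ell)$. Since $r\ge u$,
$$L\le1+\ln s+\ln(1/\lambda)\le s+\ell.$$
Thus $L\le4s/3$ and $n\le L/4\le s$.

Now take $n$ disjoint blocks of $\lfloor s/n\rfloor\ge s/(2n)$ samples, and require a success in each. This gives
$$\mathbb P(N\ge n)\ge\big(1-e^{-\lambda/(2n)}\big)^n\ge\Big(\frac\lambda{4n}\Big)^n.$$
For $n=1$, the bound is $\lambda/4$. For $n\ge2$, we have $4n/\lambda\le L/\lambda\le e^\ell$, so the bound is at least $e^{-n\ell}\ge e^{-L/2}\ge e^{1-L}=r$.

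Since $n-\lambda\ge n/2$, both cases give
$$wI(n)\ge\frac{n^2}4\min\Big\{\mathbb P(N\ge n),\ \frac rL\Big\}\ge\min\Big\{\frac\lambda{16},\ \frac{rL}{64\ell^2}\Big\}.$$
In this mode $\kappa(\lambda,L)\le5L/(4\ell^2)$, so the right side is at least $\varphi(\lambda,r)/80$. ∎

## References

Acharya, J., Canonne, C. L., Liu, Y., Sun, Z. and Tyagi, H. (2021). Distributed estimation with multiple samples per user: sharp rates and phase transition. *NeurIPS*.

Acharya, J., Canonne, C. L., Liu, Y., Sun, Z. and Tyagi, H. (2022). Interactive inference under information constraints. *IEEE Transactions on Information Theory* 68. arXiv:2007.10976.

Arnal, C., Cabannes, V. and Perchet, V. (2024). Mode estimation with partial feedback. *COLT*.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21.

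Barnes, L. P. and Özgür, A. (2021). Fisher information and mutual information constraints. *ISIT*.

Chen, W.-N., Kairouz, P. and Özgür, A. (2021). Pointwise bounds for distribution estimation under communication constraints. *NeurIPS*. arXiv:2110.03189.

Chen, W.-N. and Özgür, A. (2024). $L_q$ lower bounds on distributed estimation via Fisher information. arXiv:2402.01895.

Diakonikolas, I., Gouleakis, T., Kane, D. M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *COLT*. arXiv:1906.04709.

Diakonikolas, I., Grigorescu, E., Li, J., Natarajan, A., Onak, K. and Schmidt, L. (2017). Communication-efficient distributed learning of discrete distributions. *NeurIPS*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory* 65.

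Kazemi, H. and Jog, V. (2026). Tight information complexity of the coin problem in the broadcast model. arXiv:2608.02776.

Kipnis, A. and Duchi, J. C. (2022). Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory* 68.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal* 27.

Yuan, D., Guo, T. and Huang, Z. (2024). Adaptive refinement protocols for distributed distribution estimation under $\ell^p$-losses. arXiv preprint.

Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.
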